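# The GP 2 Unification Algorithm: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Critical pairs in the graph programming language GP 2 are found by solving equations between list expressions modulo associativity and unit laws. Hristakiev and Plump gave a rule-based algorithm for equations between simple expressions that share no list variable. Their main theorem states that it is terminating, sound and complete. We give a short proof, in which a lemma with two main cases replaces their auxiliary selector algorithm. One side condition has to be widened: as printed, the rules find no solution of n = 1:y, where n is an integer variable and y a list variable. We prove termination and soundness for both versions of the rules. We prove completeness for the amended rules, and for the printed rules on inputs without integer or string variables.

**Keywords:** graph programs, word unification, completeness

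## 1 Introduction

A program in GP 2 [Plu12] transforms a graph by rules whose labels may contain variables. Since there is usually a choice of rule and of match, one wants to know whether the result depends on these choices. Critical pair analysis [Plu05] approaches the question by overlapping the left-hand sides of rules; for GP 2 it is developed in [HP17b, Hri17]. Labels that meet in an overlap must be made equal modulo the laws

AU = { x:(y:z) = (x:y):z,  empty:x = x,  x:empty = x },

where the colon is list concatenation.

For example, let x and y be list variables and u an atom variable. The equation x:2 = u:y is solved by {x ↦ u:z, y ↦ z:2} and by {x ↦ empty, y ↦ empty, u ↦ 2}. Neither solution is an instance of the other, so an algorithm has to return a set of substitutions.

Hristakiev and Plump [HP15, HP17a] designed such an algorithm, called Unify. We refer throughout to the long version [HP17a]. Its completeness proof, the only one for these rules that we know of, follows Siekmann [Sie78]. The equation is expanded according to a given solution and written on tapes. A second algorithm scans the tapes with look-ahead and, distinguishing more than thirty cases, selects a sequence of rules. An induction then relates its run to a branch of Unify.

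We work with the equation itself and use termination to shorten the completeness proof. As every derivation is finite, it suffices to find *some* step that keeps a given solution. Any step that binds no variable will do. We may therefore assume that no such step is possible, and this leaves two cases: the equation begins with a list variable, or with a variable of another type.

The ingredients are classical. Comparing two prefixes of a word is Levi's lemma [Lev44]. Substituting for a leading variable and cancelling is the Nielsen transformation, used for word equations by Lentin [Len72] and Plotkin [Plo72]. Lin and Majumdar [LM21, Section 3] describe how a solution is carried along such steps. The invariant σδ = δ, and the combination of termination with a one-step argument, are standard in syntactic unification [BS01]. Kutsia and Marin [KM10] give a complete procedure for sequences with subsorts. These works concern other rule sets, and we use none of their theorems. Our contribution is a direct argument for the asymmetric, typed rules of Unify, together with the correction that these rules need.

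Section 2 recalls GP labels. Section 3 presents the algorithm and the correction, and establishes termination, soundness and completeness. The lemma behind completeness is proved in Section 4.

## 2 Labels of GP Rule Schemata

Only the list components of labels matter for unification. Their types are ordered by

int < atom,  char < string < atom,  atom < list.

The types above any given type form a chain. Variables have type int, string, atom or list, and those of the first three types are called *atomic*. A *constant* is a numeral or a string literal. *Atom expressions* are the expressions of type at most atom: constants, atomic variables, and compound integer or string expressions such as n+1.

List expressions are built from atom expressions, list variables and empty by concatenation. Modulo AU, they are just words whose *symbols* are atom expressions and list variables. We identify expressions with these words and write ε for empty, so that equality always means equality modulo AU. This accounts for the normalisation steps of [HP17a]. A word of length one has the smallest type of its symbol, and all other words have type list.

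**Definition 1** (Simple expression). A word is *simple* if it consists of constants and variables and has at most one occurrence of a list variable.

In the setting of [HP17a], all labels on the left-hand side of a rule schema are simple and no two of them contain the same list variable.

## 3 Unification

Subsection 3.1 fixes terminology and Subsection 3.2 defines the algorithm. Its properties are the subject of Subsections 3.3 and 3.4.

### 3.1 Preliminaries

We use the following letters:

- x, y, z for list variables, u for atomic variables, and v, w for variables of any type;
- c, d for constants, a, b for constants or atomic variables, and s for any constant or variable;
- K, L, M, W for words.

A *substitution* σ assigns to each variable v an expression vσ with type(vσ) ≤ type(v). It acts on words by replacing variables. We write στ for "first σ, then τ", and id for the identity.

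**Definition 2** (Equation, unifier). An *equation* L ≐ M is a pair of simple expressions with no list variable in common. A substitution δ *solves* it, or is a *unifier*, if Lδ = Mδ. Every substitution solves the additional, *solved* equation ∅.

The two sides may share atomic variables. This is slightly more liberal than Definition 3 of [HP17a].

**Definition 3** (Instance). A substitution θ is an *instance* of σ on a set X of variables if there is a substitution λ with vθ = vσλ for all v ∈ X.

Note that aδ is always a single symbol of type at most type(a). This has two consequences.

- **(A)** If aδ = bδ, then type(a) and type(b) are comparable, as both lie above type(aδ).
- **(B)** If L is simple and Lδ = ε, then L is ε or a single list variable.

### 3.2 Unification Algorithm

**Transformation rules.** A *problem* ⟨E, σ⟩ consists of an equation and a substitution. Each rule in Figure 1 turns E into an equation E′ and supplies a substitution τ. The resulting step is

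⟨E, σ⟩ ⇒ ⟨E′, στ⟩.

The column W is not part of the rules and will be used in Lemma 2.

| Rule | E | Condition | τ | E′ | W |
|---|---|---|---|---|---|
| Remove | L ≐ L | | id | ∅ | L |
| Decomp1 | x:L ≐ s:M | L ≠ ε | x ↦ s | L ≐ M | s |
| Decomp1′ | u:L ≐ a:M | L ≠ ε, type(a) ≤ type(u) | u ↦ a | Lτ ≐ Mτ | a |
| Decomp2 | x:L ≐ y:M | L ≠ ε | x ↦ y:z | z:L ≐ M | y |
| Decomp2′ | x:L ≐ y:M | L ≠ ε | y ↦ x:z | L ≐ z:M | x |
| Decomp3 | s:L ≐ s:M | | id | L ≐ M | s |
| Decomp4 | u ≐ a:y | type(a) ≤ type(u) | u ↦ a | ε ≐ y | a |
| Subst1 | v ≐ L | v not in L, type(L) ≤ type(v) | v ↦ L | ∅ | L |
| Subst2 | x:L ≐ M | L ≠ ε | x ↦ ε | L ≐ M | ε |
| Subst3 | x:L ≐ a:M | L ≠ ε | x ↦ a:z | z:L ≐ M | a |
| Orient1 | c:L ≐ v:M | | id | v:M ≐ c:L | |
| Orient2 | v:L ≐ w | L ≠ ε, type(v) = type(w) | id | w ≐ v:L | |
| Orient3 | v:L ≐ w:M | type(v) < type(w) | id | w:M ≐ v:L | |
| Orient4 | ε ≐ x:M | | id | x:M ≐ ε | |

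*Figure 1: Transformation rules, with Decomp4 amended. The variable z is fresh.*

Each τ respects types. Each E′ is again an equation, because a rule only deletes symbols, swaps sides, replaces a list variable by a fresh one, or replaces u by a.

**Failure rules.** An equation is rejected if it has one of the forms in Figure 2.

| Rule | E | Condition |
|---|---|---|
| Occur | x ≐ L | x occurs in L, L ≠ x |
| Clash1 | c:L ≐ d:M | c ≠ d |
| Clash2 | a:L ≐ ε | |
| Clash3 | ε ≐ a:L | |
| Clash4 | v ≐ L | type(v) and type(L) are incomparable |

*Figure 2: Failure rules*

**Lemma 1.** *A rejected equation has no unifier.*

*Proof.* Occur never applies, since the sides share no list variable. In Clash1 the instantiated sides begin with different constants. In Clash2 and Clash3 exactly one of them is empty. In Clash4 neither type is list, so each side is a constant or an atomic variable, and (A) applies. ∎

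**The algorithm.** Let E₀ be the input equation and X a finite set of variables containing those of E₀. A variable is *fresh* if it lies outside X and has not appeared earlier in the derivation.

Unify traverses, breadth first, the following tree. The root is ⟨E₀, id⟩. A node whose equation is solved or rejected is a leaf. Any other node has one child for each applicable transformation rule. The output is the set of all σ such that ⟨∅, σ⟩ is a node.

**The correction.** These are the rules of [HP17a], except that the condition printed there for Decomp4 is type(u) = atom. This excludes integer and string variables.

*Example 1.* Let n have type int. The equation n ≐ 1:y has the unifier {n ↦ 1, y ↦ ε}, but no printed transformation rule applies to it:

- Decomp1, Decomp1′, Decomp2, Decomp2′, Subst2, Subst3 and Orient2 need at least two symbols on the left.
- Orient1, Orient3 and Orient4 need a variable at the start of the right side.
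- Remove and Decomp3 are excluded because the first symbols differ.
- Subst1 and the printed Decomp4 are excluded by their type conditions.

So the printed algorithm returns the empty set and is not complete.

Our condition for Decomp4 is the type condition of Decomp1′. It is presumably what was intended, since the completeness proof in [HP17a] treats all atomic variables alike. Every printed step is also an amended step, so Theorems 1 and 2 below hold for both versions.

### 3.3 Termination and Soundness

**Theorem 1** (Termination). *A derivation from an equation with N symbol occurrences has at most 2N + 2 steps. Hence Unify terminates and its output is finite.*

*Proof.* Remove and Subst1 end a derivation. Every other rule, apart from the Orient rules, lowers the number of symbols, and the Orient rules preserve it. So it suffices to show that two Orient steps cannot be consecutive.

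Give a word rank 0 if it does not begin with a variable. Otherwise give it rank 1, 3 or 5 according as that variable has type int or string, type atom, or type list, and add 1 if the word has length one. An Orient rule applies only if the left side has smaller rank than the right side, which is false after the swap.

Each node has finitely many children, so the tree is finite. ∎

Apart from the Orient rules, all rules do the same thing: they apply τ to both sides and cancel a common prefix. This gives an equivalence that serves for both soundness and completeness.

**Lemma 2.** *Suppose a rule turns E into E′ and supplies τ. Then δ solves E′ if and only if τδ solves E.*

*Proof.* This is clear for the Orient rules. For the others, write E′ as L′ ≐ M′, reading ∅ as ε ≐ ε. Then τ maps the two sides of E to

W:L′ and W:M′,

where W is given in Figure 1. To read this off the table, recall that a list variable occurs at most once in E, that {u ↦ a} fixes a, and that v does not occur in L in Subst1. Now apply δ and cancel the prefix Wδ. ∎

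**Theorem 2** (Soundness). *Every substitution returned by Unify solves E₀.*

*Proof.* An output has the form τ₁⋯τₖ, where the τᵢ are supplied by a derivation from E₀ to ∅. Since id solves ∅, the claim follows by applying Lemma 2 to the steps in reverse order. ∎

### 3.4 Completeness

A rule application *fits* δ if its substitution τ satisfies τδ = δ, after a suitable value has been assigned to zδ when the rule introduces a fresh variable z. For τ = {v ↦ K}, the condition says simply that vδ = Kδ.

**Lemma 3** (Progress Lemma). *If δ solves an equation E ≠ ∅, then some rule of Figure 1 applies to E and fits δ.*

The proof is given in Section 4.

*Example 2.* The equation x:2 ≐ u:y is solved by δ = {u ↦ 0, x ↦ 0:1, y ↦ 1:2}. Subst3 fits δ with zδ = 1 and produces z:2 ≐ y. Then Orient2 and Subst1 fit in turn. The result is {x ↦ u:z, y ↦ z:2}, of which δ is an instance on {u, x, y}.

**Theorem 3** (Completeness). *With Decomp4 amended, every unifier of E₀ is an instance on X of a substitution returned by Unify. The same holds for the printed rules if E₀ has no variable of type int or string.*

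*Proof.* Let θ solve E₀. Call a node ⟨E, σ⟩ *good* if there is a substitution δ such that

δ agrees with θ on X,  δ solves E,  and σδ = δ.  (∗)

The root is good, with δ = θ. By Theorem 1 there is a good node ⟨E, σ⟩ of greatest depth. Let δ be as in (∗).

Suppose that E ≠ ∅. By Lemma 1, E is not rejected, so Lemma 3 gives a child ⟨E′, στ⟩ obtained by a rule that fits δ. Changing δ at a fresh variable preserves (∗), since that variable does not occur in X, in E or in the bindings of σ. So we may assume τδ = δ. Then δ solves E′ by Lemma 2, and στδ = σδ = δ. Thus the child is good, a contradiction.

Hence E = ∅. So σ is returned, and vθ = vδ = vσδ for all v ∈ X.

If E₀ has no variable of type int or string, neither has any derived equation. The two conditions for Decomp4 are then always satisfied, so both versions build the same tree. ∎

An overlap of two graphs usually yields several equations. Their unifiers cannot simply be united, because atomic variables may be shared, as in n ≐ 1, n ≐ 2. They can be solved one after another.

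**Corollary 1** (Systems). *Let E₁, …, Eₖ be equations in which, taken together, no list variable occurs twice. Let X be a finite set containing their variables. With the amended algorithm one can compute a finite set of common unifiers such that every common unifier is an instance on X of one of them.*

*Proof.* For k = 0 return {id}. Otherwise run Unify on E₁ with the set X. An output σ fixes the list variables of E₂, …, Eₖ and maps atomic variables to constants or atomic variables. So induction applies to E₂σ, …, Eₖσ, with the set X′ of variables occurring in the words vσ for v ∈ X. Return σρ for every such σ and every ρ obtained for it.

These substitutions solve the system by Theorem 2 and induction. If θ solves the system, Theorem 3 gives θ = σλ on X for some output σ. Then λ solves E₂σ, …, Eₖσ, so λ = ρμ on X′ for some ρ and μ. Hence θ = σρμ on X. ∎

## 4 Proving Completeness: The Progress Lemma

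*Proof of Lemma 3.* Remove, Decomp3 and the Orient rules supply id and so fit every δ. We may therefore assume that none of them applies to E.

Then the left side of E begins with a variable. For if it were empty, Remove or Orient4 would apply by (B). If it began with a constant c, the right side would begin with c or with a variable, and Decomp3 or Orient1 would apply.

**Case 1.** *The left side is x:L, where x is a list variable.*

If L = ε, then Subst1 applies and fits. If L ≠ ε and xδ = ε, then Subst2 does. Otherwise L ≠ ε and xδ ≠ ε, so the right side has the form s:M. The words xδ and sδ are prefixes of the same word, so one is a prefix of the other.

- If xδ = sδ:K for some K, put zδ = K. Then x ↦ s:z fits. It is supplied by Decomp2 if s is a list variable, and by Subst3 if not.
- Otherwise sδ = xδ:K with K ≠ ε. Then sδ has at least two symbols, so s is a list variable. Decomp2′ applies and fits with zδ = K.

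**Case 2.** *The left side is u:L, where u is an atomic variable.*

The right side is non-empty because uδ is. As Orient3 and Decomp3 do not apply, it has the form a:M with a ≠ u. Comparing the instantiated sides gives uδ = aδ and Lδ = Mδ.

Moreover, type(a) ≤ type(u). For a constant a, this holds because a = uδ. For a variable a, the types are comparable by (A), and type(u) < type(a) would enable Orient3.

So u ↦ a fits, and it remains to name a rule that supplies it. If L ≠ ε, take Decomp1′. If L = ε, then Mδ = ε, so by (B) the word M is empty or a single list variable. Take Subst1 in the first case and Decomp4 in the second. ∎

## 5 Conclusion

For equations between simple expressions without a common list variable, the algorithm of Hristakiev and Plump is terminating and sound. It is complete once Decomp4 admits integer and string variables. The proof rests on a count of symbols, the cancellation of a common prefix, and the two cases of the Progress Lemma. The amendment is needed only in the last step of that lemma.

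The argument also shows that an implementation may omit two rules without losing completeness. Section 4 never selects Decomp1, and it never uses the assumption that Orient2 is inapplicable.
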